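# THE PENALTY THRESHOLD OF THE AUGMENTED LAGRANGIAN FUNCTION FOR THE ASSIGNMENT PROBLEM WITH GUMBEL COSTS

Claude

*Autonomous unpublished manuscript*

**1.** Evtushenko and Golikov [1] found an interval $0<\varepsilon\le\varepsilon_*$ of penalty coefficients for which one minimization of the augmented Lagrangian function solves a linear program with a unique, possibly degenerate, solution. Their formula involves the unknown solution, so it leaves the size of $\varepsilon_*$ open. We determine this size for a highly degenerate program, the $N\times N$ assignment problem with independent Gumbel costs.

For the zero multiplier, $\varepsilon_*$ equals $N^{-1/2}$ up to logarithmic factors, with probability tending to one (Theorem 1). The elementary lower bound has order $1/(N\ln N)$. For the same costs we find the exact law of the optimal transportation plan with arbitrary marginals (Theorem 2). This gives a limit law for $\varepsilon_*$ when the multiplier is large, centred and spread out (Theorem 3).

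The assignment problem and its dual are

$$\min\{c^\top x:\ Ax=b,\ x\ge 0\},\qquad \max\{b^\top u:\ A^\top u\le c\}.\tag{1}$$

Here $x$ is an $N\times N$ matrix, $Ax$ lists its row and column sums, and $b$ consists of ones. We regard rows $i$ and columns $j$ as the vertices $v$ of a complete bipartite graph. Throughout, the costs are independent and

$$\mathbf P(c_{ij}>s)=\exp(-e^{s}).\tag{2}$$

Almost surely no cycle has zero alternating sum of costs, and we assume this. The primal solution $x_*$ is then a unique perfect matching. Its edges are called *matched*.

For a nonrandom multiplier $\tilde u$ the auxiliary problem is

$$\min_{x\ge0}\Big[c^\top x+\tilde u^\top(b-Ax)+\frac{\|b-Ax\|^2}{2\varepsilon}\Big].\tag{3}$$

Let $u_*$ be the dual solution nearest to $\tilde u$. Change the signs of the column components of $u_*$ and $\tilde u$, and call the results $y$ and $z$. The dual constraints become $y_i-y_j\le c_{ij}$, and $y$ is the projection of $z$ onto the dual solution set $Y$.

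The edges with $y_i-y_j=c_{ij}$ form a forest $F$ that contains the matching. The optimality conditions of the projection say that there is a vector $\eta$, supported on $F$, with

$$\sum_j\eta_{ij}=y_i-z_i,\qquad \sum_i\eta_{ij}=z_j-y_j,\qquad \eta_e\le0\ \text{ for unmatched }e.\tag{4}$$

Thus $y-z$ sums to zero over every tree of $F$, and $\eta_e$ is its sum over the side of $e$ that contains the row of $e$. In particular, $\|\eta\|_\infty\le\|y-z\|_1$. Formula (11) of [1] becomes

$$\varepsilon_*=1\big/\max\{\eta_e:\ e\text{ matched}\},\tag{5}$$

with $\varepsilon_*=\infty$ if the maximum is not positive.

For $\varepsilon\le\varepsilon_*$, the vector $x(\varepsilon)=x_*-\varepsilon\eta$ satisfies the optimality conditions of (3), and the update $\tilde u+(b-Ax(\varepsilon))/\varepsilon$ equals $u_*$.

For $\varepsilon>\varepsilon_*$ the update is not a dual solution. Indeed, it maximizes $b^\top u-\varepsilon\|u-\tilde u\|^2/2$ over the dual feasible set, so the only dual solution it could equal is $u_*$. The minimizer of (3) would then be supported on $F$ and would equal $x_*-\varepsilon\eta$, which has a negative entry.

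Below, $C$ denotes positive absolute constants that may change from line to line.

**2.** The objects $Y,y,F,\eta$ are defined in the same way for any *system*: a set $V$ with equally many rows and columns, together with a fixed $z\in\mathbb R^V$. Put $m=|V|$. Let $F$ have $\ell$ edges and $k=m-\ell$ trees, so that $\ell\ge m/2$. Define

$$R=\sum_i e^{y_i},\quad R'=\sum_j e^{-y_j},\quad p_i=\frac{e^{y_i}}R,\quad q_j=\frac{e^{-y_j}}{R'},\quad Q=RR',\quad \rho=\frac12\ln\frac R{R'}.$$

For $K\subset V$, let $p(K)$ and $q(K)$ be the sums over its rows and columns, and put $w(K)=(p(K)+q(K))/2$.

Take any forest $F$ containing a perfect matching, with edge costs $c_F$. The equalities on its edges and the zero sums over its trees determine $y$ and $\eta$. Call $(F,c_F)$ *admissible* if the sign condition in (4) holds. Admissibility is a separate condition on each tree.

An admissible forest is the forest of the system exactly when $c_{ij}>y_i-y_j$ on all other edges. Since $\sum_{i,j}e^{y_i-y_j}=Q$, the pair $(F,c_F)$ has density

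$$e^{-Q}\prod_{e\in F}e^{c_e}\quad\text{on admissible pairs.}\tag{6}$$

We need a variant for a spanning tree $T$ with degrees $d_v$ on $M$ vertices, where the numbers of rows and columns may differ. Equality on $T$ determines $y$ up to a constant, and

$$\prod_{e\in T}e^{c_e}=Q^{M-1}\prod p_i^{d_i}\prod q_j^{d_j},\qquad dc_T=\frac{dQ}Q\,\frac{dp}{\prod p_i}\,\frac{dq}{\prod q_j}.$$

Integration over $Q$ gives

$$\mathbf P\big(y\text{ is feasible},\ p\in dp,\ q\in dq\big)=(M-2)!\prod p_i^{d_i-1}\prod q_j^{d_j-1}\,dp\,dq.\tag{7}$$

**Lemma 1.** *Conditionally on $F$:*

1) *$Q$ has the Gamma law of shape $\ell$ and is independent of $\rho$;*

2) *if $K$ is a union of matched pairs whose degrees in $F$ sum to $2d$, then for every $L>0$ the inequality $|Qw(K)-d|\le C(\sqrt{dL}+L)$ holds with probability at least $1-2e^{-L}$.*

**Proof.** Add $s(1_{i\in K}+1_{j\in K})$ to the cost of each edge $(i,j)\in F$. Then $y$ increases by $s$ on the rows of $K$ and decreases by $s$ on its columns. Sums over unions of matched pairs do not change, so admissibility is preserved.

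For $K=V$ this translation fixes $\rho$, and along it (6) is proportional to $Q^\ell e^{-Q}\,d\ln Q$. This proves 1).

In general put $\lambda=e^s$. The product in (6) is multiplied by $\lambda^{2d}$, and $Q$ is multiplied by

$$(1+(\lambda-1)p(K))(1+(\lambda-1)q(K))\le1+(\lambda^2-1)w(K).$$

Hence $\mathbf E[e^{-(\lambda^2-1)Qw(K)}\mid F]\le\lambda^{-2d}$ for all $\lambda>0$. So $Qw(K)$ obeys the Chernoff bounds of a Gamma variable of shape $d$. $\square$

Now divide a system into two systems $V_1,V_2$ and solve them separately, marking their quantities by subscripts. Put $\delta=\rho_1-\rho_2$, $\ell=\ell_1+\ell_2$ and $k=k_1+k_2$.

Let $\mathcal H$ be the event that the two solutions satisfy strictly all constraints between $V_1$ and $V_2$. Equivalently, $V_1$ is a union of trees of the whole system. On $\mathcal H$ the whole forest is $F_1\cup F_2$.

**Lemma 2.** *Let $g=\mathbf P(\mathcal H\mid F_1,F_2,\delta)$. Then*

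$$g\binom{\ell}{\ell_1}\le N^C\exp\Big(-\frac{\min(\ell_1,\ell_2)\min(\delta^2,1)}C\Big),\tag{8}$$

$$g\binom{\ell}{\ell_1}\ge N^{-C}\quad\text{if }|\delta|\le 1/N,\tag{9}$$

$$\mathbf E\big[1_{\mathcal H}\,w(V_1)^{k_1}w(V_2)^{k_2}\big]\le2\max_{0\le\theta\le1}\theta^{m_1}(1-\theta)^{m_2}.\tag{10}$$

**Proof.** Put $Q=(R_1+R_2)(R_1'+R_2')$ and $\tau=\frac12\ln(Q_1/Q_2)$. In this proof write $p=R_1/(R_1+R_2)$ and $q=R_1'/(R_1'+R_2')$. Then

$$\frac p{1-p}=e^{\tau+\delta},\qquad \frac q{1-q}=e^{\tau-\delta},\qquad Q_1=pqQ,\qquad Q_2=(1-p)(1-q)Q.$$

Given the two solutions, $\mathcal H$ has probability $e^{Q_1+Q_2-Q}$. Use Lemma 1, pass from $(\ln Q_1,\ln Q_2)$ to $(\ln Q,\tau)$, and integrate over $Q$. This gives

$$\mathbf P(\mathcal H,\ \tau\in d\tau\mid F_1,F_2,\delta)=\frac{2\,(pq)^{\ell_1}((1-p)(1-q))^{\ell_2}}{B(\ell_1,\ell_2)}\,d\tau,\tag{11}$$

where $B$ is the Beta function. The substitution $\theta=1/(1+e^{-\tau})$ yields

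$$g=\frac{2B(2\ell_1,2\ell_2)}{B(\ell_1,\ell_2)}\ \mathbf E\big(1+2\theta(1-\theta)(\cosh\delta-1)\big)^{-\ell},$$

where $\theta$ has the Beta$(2\ell_1,2\ell_2)$ law.

By Stirling's formula, the first factor is within a factor $N^C$ of $1/\binom\ell{\ell_1}$. The expectation is bounded below by a constant when $|\delta|\le1/N$, which proves (9). The binomial Chernoff bound gives $\mathbf P(\theta<\ell_1/(2\ell))\le e^{-\ell_1/3}$, and likewise for $1-\theta$. Outside these two events $\theta(1-\theta)\ge\min(\ell_1,\ell_2)/(4\ell)$, which proves (8).

For $w=(p+q)/2$ we have

$$pq\le w^2,\qquad(1-p)(1-q)\le(1-w)^2,\qquad dw/d\tau\ge\sqrt{pq(1-p)(1-q)}.$$

So (11) is at most $2w^{2\ell_1-1}(1-w)^{2\ell_2-1}dw/B(\ell_1,\ell_2)$. Multiplied by $w^{k_1}(1-w)^{k_2}$, this is $2w^{m_1}(1-w)^{m_2}$ times a probability density. Hence (10) holds. $\square$

The next lemma replaces edges of the forest by a change of $z$. Fix one or two edges $e_a=(i_a,j_a)$. For $t=(t_a)\ge0$, obtain $z^t$ from $z$ by subtracting $t_a$ at $i_a$ and adding $t_a$ at $j_a$.

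**Lemma 3.** *Let $f(F,y)\ge0$ vanish unless the $e_a$ are unmatched edges of one tree of $F$. Then*

$$\mathbf E_zf(F,y)=\int_{t\ge0}\mathbf E_{z^t}\Big[f(F\cup\{e_a\},y)\,\frac{\sum s_b}{\prod s_b}\prod_a e^{y_{i_a}-y_{j_a}}\Big]dt.$$

*The expectation on the right is over the event that the $e_a$ join two (respectively three) trees of $F$ into one, and the $s_b$ are the numbers of vertices of these trees. Under this correspondence $t_a=-\eta_{e_a}$.*

**Proof.** By (4), deleting the edges $e_a$ gives a forest that is admissible for $z^t$, where $t_a=-\eta_{e_a}$, and has the same $y$. The inverse operation inserts them with costs $y_{i_a}-y_{j_a}$.

With the other costs fixed, the inserted costs are affine in $t$. The absolute Jacobian is $1/s_0+1/s_1$ for one edge. For two edges it is $(1/s_0+1/s_1)(1/s_0+1/s_2)-1/s_0^2$, where $s_0$ belongs to the middle tree. Both equal $\sum s_b/\prod s_b$. Now change variables in (6). $\square$

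**3.** In this section $\|z\|_\infty\le N$. Put

$$L=a\ln N,\qquad\Lambda=3L+2\|z\|_\infty,$$

where $a\ge1$ will be chosen later and $N$ is large in terms of $a$. Call an event *negligible* if its probability is at most $N^Ce^{-L}$, with $C$ independent of $a$.

Outside a negligible event all $|c_{ij}|\le L$. The dual constraints and the equalities on matched edges then give, in every system,

$$\max_vy_v-\min_vy_v\le3L\quad\text{for all }y\in Y.\tag{12}$$

Fix a vertex $o$ of a system and add a number $t$, called the *force*, to $z_o$. The projection $y(t)$ is piecewise linear. Between breakpoints $y'(t)=1_K/|K|$, where $K$ is the tree containing $o$. The mean $\bar y$ of the coordinates and the quantity $\rho$ therefore satisfy

$$\bar y=\bar z+t/m,\qquad\rho'=w(K)/|K|\in(0,1].$$

Since $\rho$ lies between the extreme coordinates of $y$, it is an increasing bijection of the real line. Let $\Psi(r)$ and $\gamma(r)$ be the values of $\bar y$ and $(k-1)/m$ at the force for which $\rho=r$.

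**Lemma 4.** *Let $m\ge\sqrt N$ and $r_0=(1-\ln2)/2$. Outside a negligible event, $\gamma(r)=0$ for $|r|>2\Lambda$, and*

$$\Big|\Psi(r)-r+r_0-\int_r^\infty\gamma\Big|\le C\Lambda\sqrt{L/m}\quad\text{for all }r.\tag{13}$$

*If $o$ is a row, then also $p_o\le CL/m$ for all $y\in Y$.*

**Proof.** Assume (12). The vector $y(t)-z$ has mean $t/m$, and its coordinates differ by at most $\Lambda$. Its sum is $t$ over $K$ and zero over every other tree.

If $|t|>m\Lambda$, all these coordinates have the same strict sign, so $K=V$. If $|t|\le m\Lambda$, then

$$|K|\ge|t|/(2\Lambda),\qquad|\rho|\le2\Lambda.\tag{14}$$

This proves the assertion about $\gamma$.

Consider large positive $t$. By (4), the vertex $o$ lies on the row side of every unmatched edge. Thus $F$ is a spanning tree in which one column $j_0$ is a leaf, adjacent to a row $i_0$, with $o\in\{i_0,j_0\}$, and all other columns have degree two.

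If the vector $y$ of any such tree is feasible, it minimizes every difference $y_v-y_o$ over $Y$. This is because paths from $o$ cross unmatched edges from row to column. Hence exactly one such tree is feasible.

Sum (7) over these trees, using Cayley's identity $\sum\prod p_i^{\deg i-1}=(\sum p_i)^{m/2-2}=1$ for trees on the rows. Given $(i_0,j_0)$, the density of $(p,q)$ is proportional to $p_{i_0}\prod_{j\ne j_0}q_j$. So $p$ and $q$ are normalized vectors of independent Gamma variables of shapes 1 and 2 respectively, with one exception each. By Bernstein's inequality, outside a negligible event,

$$\rho-\bar y=\frac1m\Big(\sum\ln q_j-\sum\ln p_i\Big)=r_0+O(\sqrt{L/m})\quad\text{for large }t.\tag{15}$$

If $o$ is a row, this $y$ maximizes $p_o$ over $Y$. The maximum has the Beta$(2,m/2-1)$ law, which gives the last assertion.

For general $t$,

$$\bar y'-(1-\gamma)\rho'=\frac1m\Big(1-\frac{(\ell+1)w(K)}{|K|}\Big).\tag{16}$$

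The bracket vanishes for $|t|>m\Lambda$ and is always at most $m$ in absolute value. For fixed $t$, apply Lemma 1 to $K$ and to $V$. With probability at least $1-4e^{-L}$, the bracket is at most $C(\sqrt{L/|K|}+L/|K|)$ in absolute value.

By Fubini's theorem and Markov's inequality, outside a negligible event the exceptional $t\in[-m\Lambda,m\Lambda]$ have measure at most $N^{-2}$. By (14), the integral of the absolute value of (16) is then at most

$$\frac Cm\big(\Lambda\sqrt{Lm}+\Lambda L\ln m\big)+N^{-2}\le C\Lambda\sqrt{L/m}.$$

Together with (15), this gives (13). $\square$

We do not need to compute $\gamma$. It is enough that two parts of a random division have nearly the same $\gamma$.

Fix a row $i$, a column $j$ and a number $n$ with $\mu:=2\min(n,N-n)\ge\sqrt N$. Let $\mathcal V_n$ be the family of sets of $n$ rows and $n$ columns that contain $i$ but not $j$. Then

$$N^{-C}\binom{2N}{2n}\le|\mathcal V_n|\le\binom{2N}{2n}.$$

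Choose $V_1\in\mathcal V_n$ uniformly and independently of $c$, and let $V_2$ be its complement. Apply a force $t_1$ at $i$ and a force $t_2$ at $j$.

**Lemma 5.** *Outside a negligible event, for every $t\ge0$ the forces $t_1=-t$, $t_2=t$ give*

$$|\delta|\ge t/\mu-C\Lambda\sqrt{L/\mu}.$$

**Proof.** Fix $t_1,t_2$ and values of $k_1,k_2$. A forest with $k$ trees has at most $\binom k{k_1}$ unions of $k_1$ trees. Hence

$$\mathbf P(\mathcal H,k_1,k_2)\le\binom k{k_1}\Big/|\mathcal V_n|.$$

With (9) we obtain

$$\mathbf P(k_1,k_2,\ |\delta|\le1/N)\le N^C\binom k{k_1}\binom\ell{\ell_1}\Big/\binom{2N}{m_1}.\tag{17}$$

Since $k+\ell=2N$ and $k_1+\ell_1=m_1$, the ratio is a hypergeometric probability.

By Hoeffding's inequality [13], the mean of $s$ draws without replacement from numbers in $[0,1]$ is within $\sqrt{L/s}$ of the population mean, except with probability $2e^{-2L}$. Summing (17) over $k_1,k_2$, we see that the event

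$$|\delta|\le1/N,\qquad|\gamma_1(\rho_1)-\gamma_2(\rho_2)|>3\sqrt{L/\mu}\tag{18}$$

is negligible, uniformly in the forces.

Under (12), values $|\rho_1|,|\rho_2|\le3\Lambda$ require $|t_1|,|t_2|\le8N\Lambda$. Outside a negligible event, the forces in this square that satisfy (18) have area at most $N^{-2}$. So does their image in the $(\rho_1,\rho_2)$-plane, because $\rho'\le1$.

Cover $[-2\Lambda,2\Lambda]$ by consecutive intervals $I$ of length $1/N$, and sum the inequalities

$$\Big|\int_I(\gamma_1-\gamma_2)\Big|\le N\iint_{I\times I}|\gamma_1(r)-\gamma_2(r')|\,dr\,dr'.$$

An incomplete interval contributes at most $1/N$. Hence $|\int_r^\infty(\gamma_1-\gamma_2)|\le C\Lambda\sqrt{L/\mu}$ for all $r$. As $0\le\gamma\le1$, Lemma 4 gives

$$|\Psi_1(r)-\Psi_2(r')|\le|r-r'|+C\Lambda\sqrt{L/\mu}.$$

For the forces $-t$ and $t$ we have $\Psi_1(\rho_1)=\bar z_1-t/m_1$ and $\Psi_2(\rho_2)=\bar z_2+t/m_2$. Hoeffding's inequality also gives $|\bar z_1-\bar z_2|\le C\Lambda\sqrt{L/\mu}$ outside a negligible event. The lemma follows. $\square$

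**Theorem 1.** *Let the costs be independent with law (2), and let $\tilde u$ be nonrandom.*

1) *If $\|\tilde u\|_\infty\le N$ and $N$ is large, then with probability at least $1-1/N$,*

$$1/\varepsilon_*\le\|\eta\|_\infty\le C(\ln N+\|\tilde u\|_\infty)\sqrt N\,\ln^{3/2}N.$$

2) *If $\|\tilde u\|_\infty\le\ln N$, in particular if $\tilde u=0$, then with probability tending to one,*

$$\frac1{C\sqrt N\,\ln^{5/2}N}\le\varepsilon_*\le\frac{\ln^4N}{\sqrt N}.$$

**Proof.** By Lemma 4 and its transpose, all $p_i,q_j\le CL/N$ outside a negligible event. Apply Lemma 1 to the whole system, to each matched pair and to each tree $K$. Outside a negligible event we get $N/2\le Q\le CN$ and

$$e^{y_i-y_j}=Qp_iq_j\le\frac{CL^2}N,\qquad\deg_Fv\le CL,\qquad w(K)\le\frac{C(|K|+L)}N.\tag{19}$$

**1)** Put $J=C_1\Lambda\sqrt{LN}$ with a large absolute constant $C_1$. We show that, for each edge $e=(i,j)$, the event that $e$ is unmatched and $\eta_e<-J$ is negligible.

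By (12) and (19), we may add the conditions that the coordinates of $y$ differ by at most $3L$ and that $y_i\le y_j$. Then $\|y-z\|_\infty\le\Lambda$. So $t=-\eta_e\le2N\Lambda$, and both sides of $e$ have at least $J/\Lambda\ge\sqrt N$ vertices.

The weight in Lemma 3 is now at most one. It therefore suffices to show that the following event is negligible, uniformly in $t\ge J$:

$\mathcal E$: *under the forces $-t$ at $i$ and $t$ at $j$, these two vertices lie in different trees, each with at least $\sqrt N$ vertices.*

On $\mathcal E$, put the tree of $i$ first, the tree of $j$ last, and the other trees in uniformly random order. For $1\le h<k$ define

$$\Delta_h=\frac k{2N}\cdot(\text{total size of the first }h\text{ trees})-h.$$

Then $\Delta_1\ge-1$, $\Delta_{k-1}\le1$ and $\Delta_{h+1}\ge\Delta_h-1$. So some $|\Delta_h|\le1$.

The corresponding prefix $V_1$ belongs to a family $\mathcal V_n$ with $\mu\ge\sqrt N$. It is *balanced*, in the sense that $|k_1-km_1/(2N)|\le1$. A given union of $k_1$ trees that contains $i$ but not $j$ is a prefix with probability $1/\binom{k-2}{k_1-1}\le N^2/\binom k{k_1}$. Consequently,

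$$\mathbf P(\mathcal E)\le N^2\sum_{n:\,\mu\ge\sqrt N}|\mathcal V_n|\ \mathbf E\Big[1_{\text{balanced}}\ g\Big/\binom k{k_1}\Big].$$

For a balanced division, the hypergeometric probability in (17) is at least $N^{-C}$. Indeed, $k_1$ is within distance two of a mode, and neighbouring probabilities in the support differ by a factor of at most $(2N)^2$. Using (8), we obtain

$$\mathbf P(\mathcal E)\le N^C\sum_{n:\,\mu\ge\sqrt N}\mathbf E\exp\big(-\mu\min(\delta^2,1)/C\big).$$

By Lemma 5, outside a negligible event $|\delta|\ge t/(2\mu)$, and then $\mu\delta^2\ge J^2/(4N)$. For large $C_1$ the exponential is at most $e^{-L}$. So $\mathcal E$ is negligible.

Thus, outside a negligible event, $|\eta_e|\le J$ on all unmatched edges. By (4) and (19), $|\eta_e|\le\Lambda+CLJ$ on matched edges. Now fix $a$ so large that the total exceptional probability is at most $1/N$.

**2)** The lower bound follows from 1). For the upper bound we first show that $F$ has large trees.

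Let $w_1,\dots,w_k$ be the weights of the trees; they sum to one. Sum (10) over all divisions, and use

$$\binom Nn\Big(\frac nN\Big)^n\Big(1-\frac nN\Big)^{N-n}\le\sqrt{\frac N{2\pi n(N-n)}}.$$

With $S$ ranging over subsets of $\{1,\dots,k\}$, this gives

$$\mathbf E\sum_Sw(S)^{|S|}(1-w(S))^{k-|S|}\le2+\sum_{n=1}^{N-1}\frac N{\pi n(N-n)}\le C\ln N.\tag{20}$$

Let $\varphi$ be a random map of $\{1,\dots,k\}$ to itself whose values are independent with law $w$. The sum over $S$ is the expected number of sets with $\varphi^{-1}(S)=S$. These are the unions of components of $\varphi$. They are as numerous as the unions of its cycles, that is, the sets that $\varphi$ permutes. Therefore the sum equals

$$\sum_{h\ge0}\mathbf P(h\text{ independent draws from }w\text{ are distinct}).$$

The $h$-th term is at least $1-h^2\|w\|^2/2$, so the sum is at least $1/(2\|w\|)$. By (20), Markov's inequality and (19), with probability tending to one,

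$$\sum_K|K|^2\ge N^2/(C\ln^3N).\tag{21}$$

Call two unmatched edges of $F$ a *fork* if they meet the same matched pair. A fork cuts its tree into parts of sizes $s_0,s_1,s_2$. Give it the weight $s_0s_1s_2/(s_0+s_1+s_2)$.

Any three matched pairs in one tree are separated by a fork at their median. So the forks of $K$ have total weight at least $8\binom{|K|/2}3/|K|$. By (21), all forks together have weight at least $N^2/(C\ln^3N)$.

Put $J'=2\sqrt N/\ln^4N$. Consider the forks whose two edges satisfy $|\eta_e|\le J'$ and $e^{c_e}\le CL^2/N$. Their weight cancels the Jacobian in Lemma 3. At most $2N^3$ pairs of unmatched edges meet a common matched pair, and the matching does not depend on the forces. The expected total weight of these forks is therefore at most

$$2N^3\,(CL^2/N)^2\,J'^2\le CN^2/\ln^4N.$$

By Markov's inequality and (19), with probability tending to one some unmatched edge has $\eta_e<-J'$. By (4), the matched edge in the same row has $\eta\ge J'-\Lambda\ge J'/2$. Formula (5) completes the proof. $\square$

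**Remark 1.** If $\varepsilon\|\eta\|_\infty<1/2$, rounding $x(\varepsilon)$ gives $x_*$. So for $\tilde u=0$ and $\varepsilon=N^{-1/2}\ln^{-3}N$, one minimization (3) solves both problems (1) with probability tending to one.

**4.** Since $x(\varepsilon)$ is an optimal plan for perturbed marginals, we turn to the transportation problem. There are $M$ vertices in all. The rows have arbitrary positive supplies and the columns arbitrary positive demands, with equal totals.

The difference of two optimal plans carries no circulation, because a circulation has nonzero cost and could be used to improve one of them. The difference therefore decomposes into paths, and

$$\|x_*(b)-x_*(b')\|_\infty\le\|b-b'\|_1.\tag{22}$$

Define the *stack plan* as follows.

1. Put the vertices in a uniformly random cyclic order.
2. Count supplies positively and demands negatively, and start where the running sum is least. The partial sums then satisfy $S_0=S_M=0$ and $S_h\ge0$.
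3. Each row puts its supply on a stack, and each column takes its demand from the top.

A row at position $h$ then sends to a column at position $l>h$ the amount

$$\Big(\min_{h\le s<l}S_s-\max(S_{h-1},S_l)\Big)_+.\tag{23}$$

Call the marginals *generic* if no nonempty proper set of vertices has equal supply and demand.

**Theorem 2.** *For independent costs with law (2) and any fixed marginals, the optimal plan has the law of the stack plan. For generic marginals, a spanning tree with degrees $d_v$ that carries a feasible plan is optimal with probability*

$$\frac1{(M-2)!}\prod_v(d_v-1)!.\tag{24}$$

**Proof.** Let the marginals be generic. A tree carrying a feasible plan is optimal exactly when its vector $y$ is feasible. Both the row degrees and the column degrees sum to $M-1$, so the Dirichlet integrals of (7) give (24).

Call a linear order *positive* if $S_1,\dots,S_{M-1}>0$. Each of the $(M-1)!$ cyclic orders has exactly one positive rotation. We prove two claims by induction on $M$:

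- the stack plan of a positive order is supported on a spanning tree;
- for a feasible tree $T$ and an edge $(i,j)\in T$, exactly $\prod(d_v-1)!$ positive orders start with $i$, end with $j$ and produce $T$.

By (23), a positive order that starts with $i$ and ends with $j$ sends $f=\min_{0<s<M}S_s$ from $i$ to $j$. This minimum is attained once. Subtract $f$ from the masses of $i$ and $j$, and cut the order at the minimum.

Each block is either a single vertex of mass zero or a positive order with generic marginals. The rest of the plan consists of the stack plans of the two blocks. Conversely, any two such blocks can be concatenated. This proves the first claim, and shows that the blocks must be the two sides of $(i,j)$ in $T$.

If $d_i>1$, the last vertex of the first block is any of the $d_i-1$ remaining neighbours of $i$. By induction, the block has $\prod(d_v-1)!$ orders, with the product taken over its vertices. This also holds if $d_i=1$, and for the second block. The second claim follows.

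Summing over the $M-1$ edges of $T$ and dividing by $(M-1)!$ gives (24). General marginals follow by continuity from (22) and (23), since the stack plan does not depend on which minimum is chosen as the start. $\square$

Let $\mathbf e$ be a normalized Brownian excursion on $[0,1]$ and $\mathbf b$ an independent Brownian bridge. Write $s\sim t$ if $s\le t$ and $\mathbf e(s)=\mathbf e(t)=\min_{[s,t]}\mathbf e$. Put

$$\Theta=\max_{s\sim t}|\mathbf b(s)-\mathbf b(t)|.$$

Almost surely $0<\Theta<\infty$.

**Theorem 3.** *In problem (1) with independent costs of law (2), let $\tilde u$ be nonrandom, and let its row components and its column components each sum to zero. Suppose that*

$$\|\tilde u\|_\infty/\|\tilde u\|\to0,\qquad\|\tilde u\|/(N\ln N)\to\infty.$$

*Then $\|\tilde u\|\,\varepsilon_*$ converges in distribution to $1/\Theta$.*

**Proof.** The coordinates of $y$ sum to zero, and (12) does not depend on $z$. Hence $\|y\|_1\le6NL=o(\|z\|)$ with probability tending to one.

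Put $\varepsilon=1/(4\|z\|_1+24NL)$. Let $x_*-\varepsilon\eta^0$ be the optimal plan for the nonrandom supplies $1+\varepsilon z_i$ and demands $1-\varepsilon z_j$. By (22), its rounding is $x_*$. By (4) and (22), we also have $\|\eta-\eta^0\|_\infty\le\|y\|_1$ on the event above. So it suffices to study $\eta^0$, to which Theorem 2 applies.

Here $S=H+\varepsilon Z$, where $H$ has steps $+1$ at rows and $-1$ at columns, and $Z$ is the running sum of $z$. The order starts at a minimum of $H$. By (23), the matched pairs are the pairs of positions $h<l$ that correspond as parentheses in $H$. For such a pair,

$$\eta^0=\max(Z_{h-1},Z_l)-\min\{Z_s:\ h\le s<l,\ H_s=H_h\}.$$

Therefore

$$|Z_h-Z_{l-1}|-\|z\|_\infty\ \le\ \eta^0\ \le\ \max|Z_s-Z_{s'}|+\|z\|_\infty,\tag{25}$$

where the maximum is over all $s\le s'$ with $H_s=H_{s'}=\min_{[s,s']}H$.

We use two classical facts.

- Take a list with sum zero, sum of squares one and largest absolute entry tending to zero. The partial sums of its uniform permutation converge to a Brownian bridge [14, Theorem 24.1].
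- A Brownian bridge rotated to start at its minimum is a normalized excursion [15].

Start the cyclic order at a uniform position. Apply the first fact to $H$. Then apply it to $Z$ given $H$, treating rows and columns separately. This gives two independent bridges. After rotation,

$$(H/\sqrt{2N},\ Z/\|z\|)\Rightarrow(\mathbf e,\mathbf b),$$

and we may assume almost sure uniform convergence.

The upper bound in (25) shows that $\limsup\max\eta^0/\|z\|\le\Theta$, where the maximum is over matched edges.

For the lower bound, take an excursion interval of $\mathbf e$ above a level that is not the value of a local minimum. It is a limit of parenthesis pairs. Local minima of $\mathbf e$ have distinct values, so every pair $s\sim t$ with $s<t$ is a limit of such intervals. One approaches the level from above if $\mathbf e>\mathbf e(s)$ on $(s,t)$, and from below otherwise. The lower bound in (25) now gives $\liminf\max\eta^0/\|z\|\ge\Theta$. $\square$

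**Remark 2.** Theorem 2 also counts pivots. Move the marginals along a fixed segment with generic endpoints. Assume that at each point at most one complementary pair of proper sets has equal supply and demand.

The optimal basis changes only when the stack plan is disconnected. Then some proper cyclic interval has zero sum and nonnegative partial sums. At the point where a given set of size $s$ has zero sum, it forms such an interval with probability $M/\big(s\binom Ms\big)$. Summing over sets with $2\le s\le M-2$, the parametric dual simplex method makes at most $M\ln M$ pivots in expectation.

**Remark 3.** Exactness for small $\varepsilon$ is classical; see [2] and the references in [1]. González-Sanz and Nutz [3] characterized the threshold for quadratically regularized linear programs. Probabilistic bounds for a fixed polytope and a random objective are given in [4, 5]; in the assignment case they concern regularization of the plan $x$.

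Problem (3) regularizes $u$ instead. Its polyhedron is random, and its objective $b$ is fixed and is maximized on a face of dimension $N$, so those bounds do not apply. For $\tilde u=0$, problem (3) is the quadratically penalized unbalanced transport problem of [6]. We know of no earlier determination of the order of its threshold for random assignments, and of no earlier statement of Theorem 2.

Several tools come from elsewhere:

- Conditioning on an optimal basis appears in [7].
- The change of variables from tree costs to dual potentials is used by Mordant [8]. Spanning trees attached to assignments are studied in [9].
- The count $(M-2)!$ of generic weighted plane trees, to which (24) sums, is due to Kochetkov [10]. As we recall, Lu and Song [11] encode such trees by permutations, and we claim no novelty for the counting step of Theorem 2.
- The evaluation of the sum in (20) is an identity of Hurwitz; see [12].

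The proofs rely on the product form (6), which is special to the law (2). Other cost distributions, and the true logarithmic factor in Theorem 1, remain open.
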